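# A short proof of the relationship between a class of Weiss-Weinstein bounds and the Bobrovsky-Mayer-Wolf-Zakai bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaumette, Renaux and El Korso gave an endpoint condition for a class of Weiss-Weinstein bounds to have a non-trivial limiting form, together with a formula for that limit. A short proof is presented which treats bounded intervals, unbounded intervals and countable unions at once, without Taylor expansions or second derivatives. It also shows that the endpoint terms in their formula never contribute, so that the formula is always the Bobrovsky-Mayer-Wolf-Zakai bound (BMZB). The original derivation interchanges limits without listing this as a hypothesis, and a counterexample shows that the formula is false without it. The interchange is made explicit here and is shown to be exactly the condition under which the formula holds with a non-zero value.

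**Index Terms.** Bayesian bounds, Weiss-Weinstein family, constrained parameter sets.

## I. Introduction

The minimum mean square error (MSE) of a Bayesian estimation problem can rarely be computed, and lower bounds are commonly used in its place. Those of the Weiss-Weinstein family [2] come from the Cauchy-Schwarz inequality. Some are built on a derivative of the probability density function (pdf), like the Bayesian Cramér-Rao bound (BCRB) [3] and its weighted version, the BMZB [4]. Others, called "large-error" bounds, are built on a finite difference with step $h$, like the Bobrovsky-Zakai bound [5].

Chaumette, Renaux and El Korso [1] connected the two kinds for a posterior supported by a countable union of intervals. Their main result [1, Props. 1 and 2] describes the limit of a weighted large-error bound as $h\to0$. It asserts that the limit is non-trivial exactly when the weighted posterior vanishes at the endpoints, and that it then equals the BMZB with additional endpoint terms in the denominator. Their proof, the only one we know of, evaluates the numerator by uniform continuity and expands the denominator near each endpoint for each sign of $h$. It then passes to unbounded intervals and finally to unions.

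The proof given here needs no such expansion. One Cauchy-Schwarz inequality gives the necessity of the endpoint condition. One divergent integral removes all endpoint terms. Dominated convergence handles the denominator, and weak convergence makes a separate study of the numerator unnecessary.

One correction is unavoidable, because **the result is false as printed** (Section IV). In [1], the limit in $h$ is computed for a fixed observation on a bounded interval, and is then carried through the remaining integrations without justification. We prove the fixed-observation limit from the hypotheses of [1] and state the interchange as a condition. We also prove that this condition is necessary, so no true non-trivial instance of the formula is lost by imposing it. Neither the necessity of the endpoint condition nor the validity of the formula as a lower bound depends on it.

Several ingredients are borrowed.

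- Integration by parts is the classical route to the BMZB inequality [4], [6], used recently in [7]. It is carried out interval by interval in [8].
- Step 1 of the proof adapts the standard argument that bounded difference quotients force continuity [9, Ch. 8]. Huber's treatment of finite Fisher information [10, Th. 4.2] is in the same spirit.
- Step 2 extends the familiar fact that a pdf vanishing linearly has infinite Fisher information.
- It is known that a rescaled $\chi^2$ divergence need not tend to the Fisher information without further conditions [11, Sec. 7.11], [12, Suppl. C]. Section IV exhibits this phenomenon under the hypotheses of [1].

## II. The class of Bayesian lower bounds

### A. Definitions and Assumptions

Let $\mathbf x\in\mathbb C^N$ be the observation, $\theta\in\mathbb R$ the random parameter, $g(\theta)$ the quantity to be estimated, and $q(\mathbf x,\theta)$ a real measurable weight. We write $E=E_{\mathbf x}E_{\theta|\mathbf x}$. Primes denote derivatives in $\theta$, and a finite number divided by $\infty$ is $0$. The dependence on $\mathbf x$ is omitted in

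$$p=p(\theta|\mathbf x),\qquad \mathcal S=\{\theta:p>0\},\qquad t=qp,\qquad u=q^2p,\qquad v=q^2p'.$$

In particular, $t=0$ outside $\mathcal S$. The bound-generating function of [1, (6)], divided by $h\neq0$, is

$$\varphi_h(\theta)=\frac{t(\theta+h)-t(\theta)1_{\mathcal S}(\theta-h)}{h\,p(\theta)}\ \text{ on }\mathcal S,\qquad \varphi_h=0\ \text{ elsewhere}.\tag{1}$$

With $D_h=E[\varphi_h^2]$, the large-error bound and its limiting form [1, (14)] are

$$\mathrm{BLB}_q^h=\frac{E[g\varphi_h]^2}{D_h},\qquad \mathrm{BCRB}_q=\max\Big\{\lim_{h\to0^+}\mathrm{BLB}_q^h,\ \lim_{h\to0^-}\mathrm{BLB}_q^h\Big\}.\tag{2}$$

The standing assumptions are:

- **A1)** $E_{\theta|\mathbf x}[g^2]$ and $E_{\theta|\mathbf x}[|q|]$ are finite for every $\mathbf x$.
- **A2)** $\hat g(\mathbf x)$ is an estimator whose error $e=g-\hat g$ satisfies $E[e^2]<\infty$.
- **A3)** $0<D_h<\infty$ for all small $h\ne0$.

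Two of these requirements are implicit in [1]. The integrability of $q$ is used in [1, (5)], and without an estimator of finite MSE there is nothing to bound.

### B. Two elementary properties

Put $F_h(\theta)=t(\theta)1_{\mathcal S}(\theta-h)$. Then, on the whole real line,

$$p(\theta)\varphi_h(\theta)=\frac{F_h(\theta+h)-F_h(\theta)}{h}.\tag{3}$$

Since $F_h$ is integrable, $E_{\theta|\mathbf x}[\varphi_h]=0$. Hence $g$ may be replaced by $e$ in (2):

$$\mathrm{BLB}_q^h=E\big[e\,\varphi_h/\sqrt{D_h}\big]^2.\tag{4}$$

Next, the numerator of (1) equals $t(\theta+h)-t(\theta)$ if $\theta-h\in\mathcal S$, and $t(\theta+h)-t(\theta-h)$ otherwise. So if $\theta\in\mathcal S$ and $t$ is $L$-Lipschitz on $[\theta-|h|,\theta+|h|]$, then

$$|\varphi_h(\theta)|\le 2L/p(\theta).\tag{5}$$

## III. The limiting form and its relationship with the BMZB

### A. Regularity conditions

Suppose that, for every $\mathbf x$:

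- **H1)** $\mathcal S$ is a finite or countable union of disjoint intervals $\mathcal I_k$, with endpoints $-\infty\le a_k<b_k\le\infty$.
- **H2)** $g$ and $t$ are piecewise $\mathcal C^1$ on each $\mathcal I_k$.
- **H3)** $u$ is $\mathcal C^1$ near each endpoint, and $q$, $t'$, $u'$ have finite limits there.

These are the hypotheses of [1, Prop. 2], less the conditions on $u''$ and on the limit of $u$. A single interval gives [1, Prop. 1]. Values at endpoints always mean limits from inside the interval.

Two conventions are needed. Piecewise $\mathcal C^1$ functions are continuous. Also, the support is not cut artificially: every neighborhood of a finite endpoint meets $\mathbb R\setminus\mathcal S$ in a set of positive measure. Without either convention, the result already fails for a standard Gaussian posterior and $q=1$: take $g=1_{\{\theta>0\}}$, or take $g=\theta$ and cut $\mathbb R$ at $0$.

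Set $\varphi=t'/p$ on $\mathcal S$ and $\varphi=0$ elsewhere, and define

$$J=E[\varphi^2],\qquad \mathrm{BMZB}_q=\frac{E[g'q]^2}{J}.$$

The endpoint term of [1, (18b)] is

$$R=\min\Big\{E_{\mathbf x}\sum_k\big(\tfrac52v(a_k)-\tfrac12v(b_k)\big),\ E_{\mathbf x}\sum_k\big(\tfrac12v(a_k)-\tfrac52v(b_k)\big)\Big\}.$$

Finally, let $\Omega$ be the open set of real numbers having a neighborhood that meets only finitely many $\mathcal I_k$. It contains the interior of every $\mathcal I_k$. Let $K_n$ be compact sets increasing to $\Omega$; for finitely many intervals, take $K_n=[-n,n]$. The denominator for a fixed observation and a bounded part of the support is

$$d_{h,n}(\mathbf x)=\int_{K_n}\varphi_h^2\,p\,d\theta .$$

### B. Main result

**Proposition.** Assume A1)–A3) and H1)–H3), and consider the endpoint condition

$$t(a_k)=0=t(b_k)\quad\text{for all }k,\text{ for almost every }\mathbf x.\tag{6}$$

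**(i)** If (6) fails, then $\mathrm{BCRB}_q=0$.

Suppose now that (6) holds and that $E[g'q]$ exists, i.e. $E[|g'q|]<\infty$.

**(ii)** One has $J+R=J>0$ and $\limsup_{h\to0}\mathrm{BLB}_q^h\le\mathrm{BMZB}_q\le E[e^2]$.

**(iii)** For almost every $\mathbf x$ and every $n$, $\ \lim_{h\to0}d_{h,n}(\mathbf x)=\int_{K_n}\varphi^2p\,d\theta$.

**(iv)** If the limit in $h$ may be taken first, that is, if

$$\lim_{h\to0}E_{\mathbf x}\Big[\lim_{n\to\infty} d_{h,n}\Big]=E_{\mathbf x}\Big[\lim_{n\to\infty}\lim_{h\to0}d_{h,n}\Big],\tag{7}$$

then

$$\mathrm{BCRB}_q=\frac{E[g'q]^2}{J+R}=\mathrm{BMZB}_q.\tag{8}$$

More precisely, on each side $h\to0^+$ or $h\to0^-$ separately, (7) implies $\mathrm{BLB}_q^h\to\mathrm{BMZB}_q$. The converse holds whenever $\mathrm{BMZB}_q\ne0$.

*Proof:* see the Appendix.

Note that:

- The first equality in (8) is [1, (15b) and (18b)]. Its value is non-zero exactly when $E[g'q]\neq0$ and $J<\infty$, two provisos left implicit in [1].
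- The second equality is obtained in [1] under extra endpoint conditions on $q$, or on $p$ and $p'$. None is needed.
- If the formula of [1] holds with a non-zero value, then (7) holds on a side attaining the maximum in (2). Condition (7) therefore cannot be weakened.
- For a finite union of bounded intervals, (iii) gives the limit of $E_{\theta|\mathbf x}[\varphi_h^2]$ itself. Then (7) only exchanges $\lim_h$ with $E_{\mathbf x}$, and holds if these conditional moments have an integrable majorant.

## IV. An example where the limits cannot be interchanged

Let $r=\|\mathbf x\|$ have pdf $3r^2$ on $]0,1[$, so that $E[r^{-2}]=3$. Put $f_r(\theta)=r^{-1}\cos^2\big(\frac{\pi\theta}{2r}\big)1_{[-r,r]}(\theta)$. Then

$$\int f_r=1,\qquad\int f_r^2=\frac3{4r},\qquad\int_{-r}^r\frac{(f_r')^2}{f_r}=\frac{\pi^2}{r^2}.$$

On $\mathcal S=[-3,3]$, take

$$g(\theta)=\theta,\qquad p=\frac{f_r+r}{1+6r},\qquad q=\frac{f_r}{f_r+r},\qquad\text{so that}\quad t=\frac{f_r}{1+6r}.$$

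These functions are $\mathcal C^1$, and $q$, $t$, $u$ vanish near $\pm3$. Thus (6) and all the regularity conditions of [1, Prop. 1] hold, with $R=0$. Since $1/7\le E[q]\le1$ and $J\le3\pi^2$, the formula of [1] gives a value of at least $1/(147\pi^2)$.

For $0<|h|\le1$, however, $F_h=t$. Hence $E[g\varphi_h]=-E[q]$ and

$$h^2E_{\theta|\mathbf x}[\varphi_h^2]=\frac1{1+6r}\int\frac{(f_r(\theta+h)-f_r(\theta))^2}{f_r(\theta)+r}\,d\theta .$$

This quantity is at most $3/(2r^2)$. When $r<|h|/2$, the two bumps are disjoint, and the shifted one alone contributes at least $3/(28r^2)$. Averaging over $r$ gives

$$\frac{9|h|}{56}\le h^2D_h\le\frac92 .$$

So A3) holds, yet $\mathrm{BLB}_q^h\le56|h|/9$ and $\mathrm{BCRB}_q=0$.

## V. Application to the Gaussian model with uniform prior

Condition (7) is easy to check in the reference problem of [1]. Let $\theta$ be uniform on $[a,b]$ and $p(\mathbf x|\theta)\propto\exp(-\|\mathbf x-\mathbf m(\theta)\|^2/\sigma^2)$. Let $\mathbf m$, $g$ and $q=q(\theta)\not\equiv0$ be $\mathcal C^1$ on $[a,b]$, with $q(a)=q(b)=0$.

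On $[a,b]$ one has $|p'/p|\le C(1+\|\mathbf x\|)$, where $C$ denotes various constants. Therefore $\max p/\min p\le e^{C(1+\|\mathbf x\|)}$, and $t$ is Lipschitz on $\mathbb R$ with constant $C(1+\|\mathbf x\|)\max p$. By (5), $|\varphi_h|\le Ce^{C\|\mathbf x\|}$, which is square integrable.

Dominated convergence gives $D_h\to J\in\,]0,\infty[$, hence A3) and (7). Given $\theta$, the score $p'/p$ has mean zero and variance $2\|\mathbf m'\|^2/\sigma^2$. Since $\varphi=q'+qp'/p$, (8) becomes

$$\mathrm{BCRB}_q=\frac{E_\theta[g'q]^2}{E_\theta[(q')^2]+\frac2{\sigma^2}E_\theta[q^2\|\mathbf m'\|^2]},$$

in agreement with [1, Sec. V-B].

## VI. Conclusion

A single argument determines the limiting form of the bounds of [1] for all the supports considered there. The limit is zero unless the weighted posterior vanishes at the endpoints. When it does vanish, the formula of [1] coincides with the BMZB and is always a valid lower bound. If that bound is non-zero, the large-error bounds converge to it exactly when the limits in (7) commute.

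## VII. Appendix

The four steps below prove the Proposition. They use only (3)–(5) and standard theorems of integration.

### Step 1: If (6) fails, then $D_h\to\infty$

Suppose that $D_{h_j}$ is bounded along some sequence $h_j\to0$. We show that (6) holds. By Fatou's lemma, $M=\liminf_jE_{\theta|\mathbf x}[\varphi_{h_j}^2]$ is finite for almost every $\mathbf x$. Fix such an $\mathbf x$.

Let $A_h(\theta)=\frac1h\int_\theta^{\theta+h}F_h$, and call $\theta$ *regular* if $A_h(\theta)\to t(\theta)$ as $h\to0$. Interior points of the $\mathcal I_k$ are regular by continuity. Almost every point outside $\mathcal S$ is regular by Lebesgue's differentiation theorem, because $|F_h|\le|t|$ and $t=0$ at such points.

By (3) and the Cauchy-Schwarz inequality,

$$\big(A_h(\beta)-A_h(\alpha)\big)^2=\Big(\int_\alpha^\beta\varphi_hp\Big)^2\le E_{\theta|\mathbf x}[\varphi_h^2]\,\Big|\int_\alpha^\beta p\Big| .$$

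Hence $(t(\beta)-t(\alpha))^2\le M\,\big|\int_\alpha^\beta p\big|$ for regular $\alpha,\beta$.

Each endpoint $c$ of $\mathcal I_k$ is a limit of regular points $\beta$ with $t(\beta)\to0$. For finite $c$, take them outside $\mathcal S$. For infinite $c$, they exist because $t$ is integrable. It follows that $t(\alpha)^2\le M\,\big|\int_\alpha^cp\big|$ for $\alpha$ interior to $\mathcal I_k$. Letting $\alpha\to c$ gives $t(c)=0$.

### Step 2: Under (6), the endpoint terms disappear

Fix an $\mathbf x$ at which (6) holds, and an endpoint $c$. We claim that

$$\text{if }E_{\theta|\mathbf x}[f^2]<\infty\text{ and }ft\text{ has a limit at }c,\text{ then this limit is }0.\tag{9}$$

Indeed, H3) and (6) show that $u=qt\geq0$ is $O(|\theta-c|)$ near a finite $c$, and bounded near an infinite $c$. If the limit were non-zero, $f^2p=(ft)^2/u$ would not be integrable near $c$.

*The term $R$.* The functions $qt'$ and $u'$ have the same limit $\lambda$ at $c$. For finite $c$, both limits equal that of $qt/(\theta-c)$. For infinite $c$, both are $0$, since $t$ and $u$ are bounded and their derivatives converge. The product rule gives $v=2qt'-u'$, so $v(c)=\lambda$.

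As $u\ge0$ and $u(c)=0$, we have $v(a_k)\ge0\ge v(b_k)$. Thus $R\ge0$, and $J+R=J$ if $J=\infty$. If $J<\infty$, then for almost every $\mathbf x$ we may apply (9) to $f=\varphi$, for which $ft=qt'$. This gives $\lambda=0$ and hence $R=0$.

Moreover $J>0$. Otherwise $t'=0$ almost everywhere, and (6) would give $t=0$ and $D_h=0$, contrary to A3).

*Integration by parts.* Let $J<\infty$. For almost every $\mathbf x$, the function $(et)'=(g'q+e\varphi)p$ is integrable on $\mathcal S$. So $et$ has a limit at each endpoint, and this limit is $0$ by (9). Integrating over each $\mathcal I_k$, summing over $k$ and averaging over $\mathbf x$ yields

$$E[e\varphi]=-E[g'q].\tag{10}$$

The Cauchy-Schwarz inequality now gives $\mathrm{BMZB}_q\le E[e^2]$, which is trivial when $J=\infty$.

### Step 3: The limit for a fixed observation

By (1), $\varphi_h\to\varphi$ at every interior point of an $\mathcal I_k$ where $t$ is differentiable. Thus $\varphi_h\to\varphi$ almost surely, whether or not (6) holds.

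Now assume (6). For almost every $\mathbf x$, $t$ vanishes at all endpoints and, by A3), $E_{\theta|\mathbf x}[\varphi_\eta^2]<\infty$ for all small rational $\eta\neq0$. Fix such an $\mathbf x$. Each $t1_{\mathcal I_k}$ is Lipschitz on $\mathbb R$, so $t$ is locally Lipschitz on $\Omega$.

By compactness and dominated convergence, (iii) follows once each $c\in\Omega$ has a neighborhood on which the functions $\varphi_h^2p$, for small $h$, have a common integrable majorant.

If $t$ is constant near $c$, these functions vanish near $c$ by (5). Otherwise, by continuity, there are arbitrarily small rationals $\eta$ with $t(c+\eta)\ne t(c)$. For a small enough such $\eta$,

$$t(\theta+\eta)-t(\theta)1_{\mathcal S}(\theta-\eta)\ \longrightarrow\ t(c+\eta)-t(c)\neq0\qquad(\theta\to c).$$

The indicator does no harm here: either $t(c)=0$, or $\mathcal S$ contains a neighborhood of $c$ and the indicator equals $1$.

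By (1), $|p\varphi_\eta|$ is therefore bounded below on $\mathcal S$ near $c$. Consequently $1/p\le C\varphi_\eta^2p$ is integrable there, and (5) provides the majorant $4L^2/p$. This proves (iii).

### Step 4: Passage to the limit

We use the following standard form of weak convergence:

$$f_j\to f\ \text{a.s.}\quad\text{and}\quad\sup_jE[f_j^2]<\infty\quad\Longrightarrow\quad E[ef_j]\to E[ef].\tag{11}$$

It follows from Vitali's convergence theorem, because the inequality $E[|ef_j|1_B]^2\le E[f_j^2]\,E[e^21_B]$, valid for every event $B$, makes the $ef_j$ uniformly integrable.

Consider a sequence $h_j\to0$ along which $D_{h_j}$ tends to some $D\in[0,\infty]$. Every sequence tending to $0$ has such a subsequence, and $D\ge J$ by Fatou's lemma.

If $D=\infty$, then $\varphi_{h_j}/\sqrt{D_{h_j}}$ has second moment $1$ and tends to $0$ almost surely. By (4) and (11), $\mathrm{BLB}_q^{h_j}\to0$. Together with Step 1, this proves (i).

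Now work under the hypotheses of (ii)–(iv). If $D<\infty$, then $0<J\le D$, and (11) and (10) give $E[e\varphi_{h_j}]\to-E[g'q]$. So, for $D$ finite or not,

$$\mathrm{BLB}_q^{h_j}\longrightarrow\frac{E[g'q]^2}{D},\qquad D\ge J.\tag{12}$$

Together with Step 2, this proves (ii).

Finally, by (iii) and monotone convergence, (7) states that $D_h\to J$. On either side of $0$, (12) then gives $\mathrm{BLB}_q^h\to\mathrm{BMZB}_q$. Conversely, if $\mathrm{BLB}_q^h\to\mathrm{BMZB}_q\ne0$ on one side, then (12) forces every cluster value $D$ on that side to equal $J$. This proves (iv). ∎

## References

[1] E. Chaumette, A. Renaux and M. N. El Korso, "A class of Weiss-Weinstein bounds and its relationship with the Bobrovsky-Mayer-Wolf-Zakaï bounds," *IEEE Trans. Inf. Theory*, vol. 63, 2017. Statements and numbering refer to arXiv:1610.07037.

[2] E. Weinstein and A. J. Weiss, "A general class of lower bounds in parameter estimation," *IEEE Trans. Inf. Theory*, vol. 34, pp. 338–342, 1988.

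[3] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[4] B. Z. Bobrovsky, E. Mayer-Wolf and M. Zakai, "Some classes of global Cramér-Rao bounds," *Ann. Statist.*, vol. 15, pp. 1421–1438, 1987.

[5] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inf. Theory*, vol. 22, pp. 45–52, 1976.

[6] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[7] E. H. Young, "The augmented van Trees inequality," arXiv:2603.04686, 2026.

[8] E. Gassiat and G. Stoltz, "The van Trees inequality in the spirit of Hájek and Le Cam," *Statist. Sci.*, vol. 39, pp. 644–653, 2024.

[9] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.

[10] P. J. Huber, *Robust Statistics*. Wiley, 1981.

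[11] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[12] K. Takatsu and A. K. Kuchibhotla, "Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models," arXiv:2405.06437, 2024.
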